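# The Worst-Case Error of Lasserre's Hierarchy for Reverse-Polar Oracles and Quadratic Programs over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outer approximation algorithms for canonical DC and canonical reverse-polar problems stop when an oracle bounds a bilinear function from above on a polytope. That polytope gains facets throughout the run, so a guarantee for the oracle has to hold for all polytopes at once. We determine the best such guarantee for Lasserre's semidefinite hierarchy, up to absolute constants. For every quadratic function on every polytope in $\mathbb R^N$, the bound of level $k$ exceeds the maximum by at most $O(\min\{N/k,N^2/k^2\})$ times the range of the function. For every $N=2n\ge4$ and every $k$, this order is attained by the scalar product on a product of two polytopes that depend on $n$ and $k$, even if products of up to $2^n$ constraints are added to the relaxation. Hence the worst-case level for a small relative error $\delta$ is $\Theta(N/\sqrt\delta)$. For polynomials of higher degree we give an explicit level that is also independent of the polytope, at the price of a logarithmic factor.

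**Keywords:** *Canonical reverse-polar problems, approximate optimality conditions, Lasserre's hierarchy, effective Positivstellensatz*

## 1 Introduction

Many nonconvex programs can be brought to the canonical DC form, in which a linear function is minimized over $\Omega\setminus\operatorname{int}C$ for convex sets $\Omega,C\subseteq\mathbb R^n$. Bigi, Frangioni and Zhang [1, 2] express the reverse convex constraint through the polar set $C^*$, and study the more general Canonical Reverse Polar problem

$$(CRP)\qquad \min\{\,dx+ew \mid x\in\Omega,\ w\in C^*,\ xw\ge1\,\}.$$

Their algorithms maintain outer approximations $S\supseteq\Omega$ and $Q\supseteq C^*$, and test a feasible value $\gamma$ through the problem

$$(\overline{OC}_\gamma)\qquad \max\{\,vz-1\mid z\in S,\ v\in Q,\ dz+ev\le\gamma\,\}.$$

This problem is handed to an approximate oracle with tolerances $\varepsilon,\varepsilon'>0$. The oracle either returns a good enough point, or ends the run by producing a number $l$ such that

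$$\varepsilon\, v(\overline{OC}_\gamma)\le l\le\varepsilon', \tag{1}$$

where $v(\cdot)$ denotes the optimal value. All the global information used by the method lies in (1). It is suggested in [1] that $l$ be obtained from a convex relaxation, but the strength that this relaxation needs is not studied there.

The standard candidate is Lasserre's hierarchy of semidefinite programs [3], which converges by Putinar's theorem [4]. Convergence on each fixed polytope is not enough here. Since $S$ and $Q$ keep acquiring nearly parallel facets, the required level might grow without bound along the run. We show that it does not, and we find its worst-case order jointly in the dimension and the accuracy.

Let $u_k(f,K)$ be the bound of level $k$ on $\max_Kf$ built from the linear inequalities valid on $K$ (see Section 2.1). Put

$$\omega(f,K)=\max_Kf-\min_Kf,\qquad \rho(N,k)=\min\Big\{\frac Nk,\frac{N^2}{k^2}\Big\}.$$

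**Theorem 1.1** *There are absolute constants $c_1,c_2>0$ such that the following hold for every $k\ge1$.*

*(a) For every nonempty compact convex set $K\subset\mathbb R^N$ and every polynomial $f$ of degree at most two,*

$$0\le u_k(f,K)-\max_Kf\le c_2\,\rho(N,k)\,\omega(f,K).$$

*(b) For every $n\ge2$ there is a polytope $S\subset\mathbb R^n$ with $0\in\operatorname{int}S$ such that $K=S\times S$ and $f(z,v)=vz$ satisfy*

$$u_k(f,K)-\max_Kf\ge c_1\,\rho(n,k)\,\omega(f,K).$$

*This remains true if products of up to $2^n$ valid inequalities are added to the relaxation, within the same total degree.*

Part (a) covers every nonconvex quadratic program over a polytope, whatever the number or the conditioning of its constraints. A level linear in the dimension is known to solve every 0–1 program. Part (a) is a continuous counterpart of this fact for any fixed relative accuracy. For polynomials of degree $r$, we also prove that a level $O(rN\delta^{-1/2}\log(2r/\delta))$ gives relative error $\delta\in(0,1]$, with explicit constants (Theorem 4.1). Our results concern the bounding task (1), and not the search for good feasible points.

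Kellner and Theobald [5] applied the hierarchy to the maximization of $vz$ over a product of polytopes. They proved finite convergence when there are finitely many maximizers, and gave a sufficient condition for the first level to certify containment. General degree bounds for Putinar's theorem are given in [6, 7, 8], with constants that depend on the constraints. Better bounds are known for special sets, such as the sphere [9] and the hypercube [10]. Recently, Taveira Blomenhofer et al. [11] obtained the rate $O(k^{-4})$ for the hypercube, the ball, the sphere and the simplex. They also obtained a quadratic rate for systems with Łojasiewicz exponent one, which include polytopes.

All these rates refer to a given system of constraints. To our knowledge, no bound uniform over all polytopes with the correct dependence on the dimension was known. Part (b), whose polytope depends on $k$, shows that the rate $k^{-4}$ cannot be uniform. For a different hierarchy, Zeiss et al. [12] treat bilinear problems over arbitrary convex bodies, with rate $k^{-1/2}$ and a constant that depends on the bodies.

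The proof represents a solution of the relaxation by a distribution that is supported in $K$ but need not be positive. It combines the truncated GNS construction (see [13]) with the Weyl calculus of noncommuting matrices [14, 15]. A bound on this distribution that is exponential in $N$ is then amplified by composing $f$ with a univariate polynomial, a device related to those of [16, 17]. The sharp orders require two more tools: a form of Leray's integral formula [18] at low levels, and Milman's ellipsoid theorem [19] at high levels. The lower bound builds on the fact that sum-of-squares densities on the sphere concentrate slowly, which was shown in [20] for measure-based bounds.

Section 2 defines the relaxation and establishes its basic properties. Section 3 proves part (b) and shows what it implies for the approximate optimality conditions of (CRP). Section 4 bounds the error in three ways, proves part (a), and returns to the stopping test (1).

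## 2 Notations and Properties

As in [1], $vw$ is the scalar product and $E^*$ is the polar of a set $E$. The product $vw$ is extended bilinearly to $\mathbb C^N$. We write $B$ for the Euclidean unit ball, $|L|$ for the volume of $L$, and $T_m$ for the Chebyshev polynomial of degree $m$. The space of real polynomials of degree at most $j$ is $\mathcal P_j$. Throughout, $K\subset\mathbb R^N$ is nonempty, compact and convex. A *cut* of $K$ is an affine function that is nonnegative on $K$. In particular, the constant $1$ is a cut.

### 2.1 The Semidefinite Bound

Let $\mathcal M_k(K)$ be the cone of finite sums of terms $q^2\ell$, where $q\in\mathcal P_k$ and $\ell$ is a cut. A linear functional $\Lambda$ on $\mathcal P_{2k+1}$ is *feasible at level $k$* if $\Lambda1=1$ and $\Lambda\ge0$ on $\mathcal M_k(K)$. We set

$$u_k(f,K)=\sup\{\,\Lambda f\mid \Lambda\text{ is feasible at level }k\,\}. \tag{2}$$

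Evaluations at points of $K$ are feasible, so $u_k(f,K)\ge\max_Kf$.

If $K=\{\ell_1\ge0,\dots,\ell_p\ge0\}$ is a polytope, Farkas' lemma shows that only the cuts $1,\ell_1,\dots,\ell_p$ are needed. Then (2) is a semidefinite program with $p+1$ blocks of order $\binom{N+k}{k}$. In the usual indexing, Lasserre's bound of order $k+1$ lies between $u_{k+1}$ and $u_k$, so the choice of convention affects only the constants in Theorem 1.1.

We obtain a stronger bound $u_k^J\le u_k$ by also requiring

$$\Lambda(q^2\ell_1\cdots\ell_j)\ge0\quad\text{for all cuts }\ell_1,\dots,\ell_j\text{ with } j\le J,\ \ 2\deg q+j\le2k+1 .$$

For $J\ge2k+1$ this is the Schmüdgen-type bound, which includes all the reformulation-linearization products of that degree.

If an affine map $A$ sends $K'$ into $K$, then cuts of $K$ pull back to cuts of $K'$. Hence

$$u_k^J(f,K)\ge u_k^J(f\circ A,K'), \tag{3}$$

and the same holds for $u_k=u_k^1$. In particular, the bounds do not depend on the choice of affine coordinates.

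### 2.2 Properties of Feasible Functionals

**Lemma 2.1** *Let $\Lambda$ be linear on $\mathcal P_{2k+1}$ and nonnegative on $\mathcal M_k(K)$. There are a finite-dimensional complex Hilbert space, a vector $\mathbf 1$ in it, and Hermitian operators $X=(X_1,\dots,X_N)$ such that $\ell(X)\succeq0$ for every cut $\ell$, and*

$$\langle\mathbf 1,X_{l_1}\cdots X_{l_j}\mathbf 1\rangle=\Lambda(x_{l_1}\cdots x_{l_j})\qquad\text{for }0\le j\le2k+1. \tag{4}$$

**Proof:** For each cut $\ell$, the Hermitian form $\Lambda(\bar q\,q'\ell)$ on complex polynomials of degree at most $k$ is positive semidefinite. Take the form with $\ell=1$ as inner product, divide by its null space, and let $\mathbf 1$ be the class of the constant $1$.

For large $R$, both $R+x_l$ and $R-x_l$ are cuts. If $q$ is null, the numbers $\Lambda(|q|^2(R\pm x_l))$ are nonnegative and have sum zero, so both vanish. The Cauchy–Schwarz inequality then gives $\Lambda(\bar q\,q'x_l)=0$ for all $q'$. Thus $\langle q,X_lq'\rangle=\Lambda(\bar q\,q'x_l)$ defines a Hermitian operator on the quotient, and $\ell(X)\succeq0$ for every cut.

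If $\deg q<k$, then $X_l$ maps the class of $q$ to that of $x_lq$. To get (4), let up to $k$ factors act on each side of the inner product, and use the definition of $X_l$ for the one that may remain. ⊡

**Remark 2.1** By (4), $\Lambda1=0$ forces $\Lambda=0$. A separation argument therefore shows that $t-f\in\mathcal M_k(K)$ whenever $t>u_k(f,K)$. So each upper bound on $u_k$ is a degree bound in Putinar's theorem.

**Remark 2.2** If an affine function $\ell$ vanishes on $K$, then $\ell(X)=0$, and (4) shows that $\Lambda$ vanishes on $\ell\,\mathcal P_{2k}$. Thus $\Lambda$ depends only on restrictions to the affine hull of $K$. Our upper bounds increase with $N$, so in proving them we may assume that $K$ has nonempty interior.

The operators $X_l$ need not commute, so they need not have a joint spectral measure. They do have a joint distribution in the following weaker sense [14, 15]. For a Schwartz function $F(x)=\int g(\zeta)\mathrm e^{i\zeta x}d\zeta$, we write $\|F\|_A=\int|g|$.

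**Lemma 2.2** *There is an operator-valued distribution $W$, supported in $K$, such that $W(\mathrm e^{i\zeta x})=\mathrm e^{i\zeta X}$ for all $\zeta\in\mathbb C^N$. It has the following properties.*

1. *$W((\xi_1x)\cdots(\xi_jx))$ is the average of the products of $\xi_1X,\dots,\xi_jX$ over all orderings.*
2. *$\langle\mathbf 1,W(F)\mathbf 1\rangle=\Lambda F$ for $F\in\mathcal P_{2k+1}$.*
3. *$\|W(F)\|\le\|F\|_A$ for every Schwartz function $F$.*

**Proof:** Let $h_K$ be the support function of $K$, and write $\zeta=\alpha+i\beta$. The Hermitian part of $i\zeta X$ is $-\beta X$. Since $h_K(-\beta)+\beta x$ is a cut, we have $-\beta X\preceq h_K(-\beta)I$, and so $\|\mathrm e^{i\zeta X}\|\le\exp h_K(-\beta)$. The Paley–Wiener–Schwartz theorem [21, Theorem 7.3.1], applied to each matrix entry, gives $W$.

Comparing Taylor coefficients gives $W((\zeta x)^j)=(\zeta X)^j$, and polarization gives property 1. Property 2 then follows from (4). Property 3 holds because $\mathrm e^{i\zeta X}$ is unitary for real $\zeta$. ⊡

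We also need a form of Jensen's inequality.

**Lemma 2.3** *Let $\Lambda$ be linear, with $\Lambda1=1$ and $\Lambda(q^2)\ge0$ for all $q\in\mathcal P_k$. Let $g$ be a polynomial, and let $p$ be a nonconstant real univariate polynomial with $\deg p\cdot\deg g\le k$. If all roots of $p$ are real and at most $\Lambda g$, then $p(\Lambda g)^2\le\Lambda(p(g)^2)$.*

**Proof:** Let $y_1$ be the largest root of $p$. The function $p^2$ is convex and nondecreasing on $[y_1,\infty)$, so its tangent $\tau$ at $\Lambda g$ lies below it there. Moreover, $\tau$ is nondecreasing and $\tau(y_1)\le0$, so $\tau\le0\le p^2$ to the left of $y_1$. Hence $p^2-\tau$ is nonnegative on $\mathbb R$, and is a sum of squares of polynomials of degree at most $\deg p$. It follows that $\Lambda(p(g)^2)\ge\Lambda(\tau(g))=p(\Lambda g)^2$. ⊡

## 3 Approximate Optimality Conditions

We first ask how small a tolerance in (1) a given level can certify. The obstruction is that a probability measure lying outside $K$ may pass every test in (2). Put

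$$\Delta(n,k)=\max\Big\{\frac{n}{8(2k+1)}-1,\ \Big(\frac{n-1}{8\mathrm e\,(n+2k)}\Big)^2\Big\}.$$

Let $n\ge2$. If $n\ge48k$, the first term is at least $n/(48k)$. Otherwise the second term is at least $(n/(800\mathrm e k))^2$. Therefore

$$\Delta(n,k)\ge(800\mathrm e)^{-2}\rho(n,k). \tag{5}$$

**Proposition 3.1** *Let $n\ge2$, $k\ge1$ and $J=2^n$. The unit ball of $\mathbb R^n$ satisfies $u_k^J(\|x\|^2,B)\ge1+\Delta(n,k)$.*

**Proof:** Let $D=2k+1$. Every nonzero cut of $B$ is a positive multiple of some $1+bx$ with $\|b\|\le1$. Let $p=q^2\ell_1\cdots\ell_j$, where the $\ell$'s are cuts, $j\le J$ and $2\deg q+j\le D$. For a probability measure $\mu$ we have $\int p\,d\mu=\|p\|_1-2\int p^-d\mu$. Hence integration against $\mu$ is feasible if

$$\int p^-d\mu\le\tfrac12\|p\|_1\quad\text{for every such }p. \tag{6}$$

We exhibit two measures with this property.

First let $\mu$ be the centered Gaussian measure with covariance $I/(8D)$. Each cut is negative with probability at most $\mathrm e^{-4D}$. Hypercontractivity [22, Theorem 5.10] gives $\|p\|_4\le3^{D/2}\|p\|_2$, and Hölder's inequality then gives $\|p\|_2\le3^D\|p\|_1$. Thus

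$$\int p^-d\mu\le(D\mathrm e^{-4D})^{1/2}\,3^D\|p\|_1\le\tfrac12\|p\|_1 .$$

For this measure, $\int\|x\|^2d\mu=n/(8D)$.

Next let $\mu$ be uniform on the sphere of radius $1/\cos\theta$, where $\theta\in(0,\pi/2)$ and

$$\sin\theta=\frac{n-1}{8\mathrm e(n-1+D)}.$$

The restrictions of $\mathcal P_D$ to this sphere form a rotation-invariant space of dimension

$$M\le2\binom{n-1+D}{n-1}\le2(8\sin\theta)^{-(n-1)}.$$

Its reproducing kernel equals $M$ on the diagonal. Hence $\|p\|_\infty^2\le M\|p\|_2^2\le M\|p\|_\infty\|p\|_1$, that is, $\|p\|_\infty\le M\|p\|_1$.

Each cut is negative only within a cap of angular radius $\theta$. The measure of this cap is $\frac12\Pr(Y\le\sin^2\theta)$, where $Y$ has density proportional to $y^{(n-3)/2}(1-y)^{-1/2}$ on $(0,1)$. The last factor is increasing, so this measure is at most $\frac12\sin^{n-1}\theta$. Consequently

$$\int p^-d\mu\le2^n\,8^{-(n-1)}\|p\|_1\le\tfrac12\|p\|_1 .$$

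For this measure, $\int\|x\|^2d\mu=1+\tan^2\theta\ge1+\sin^2\theta$. ⊡

**Proof of Theorem 1.1(b):** Write $\Delta=\Delta(n,k)$, and choose a polytope $S$ with $B\subseteq S\subseteq tB$, where $t^2=1+\frac12\min\{\Delta,1\}$. On $K=S\times S$ we have $\max vz\le1+\Delta/2$ and $\omega(vz,K)\le3$. The map $x\mapsto(x,x)$ sends $B$ into $K$. By (3) and Proposition 3.1, $u_k^J(vz,K)\ge1+\Delta$ for $J=2^n$. The error is thus at least $\Delta/2$, and (5) completes the proof. ⊡

The same obstruction occurs in regular instances of (CRP), whichever cuts the algorithm generates.

**Example 3.1** Let $n\ge3$, write the points of $\mathbb R^n$ as $(y,t)$ with $t\in\mathbb R$, and set

$$\Omega=C^*=\{(y,t)\mid\|y\|^2\le\tfrac12,\ -\tfrac12\le t\le1\},\qquad d=e=(0,1).$$

A feasible pair $(y,t),(y',t')$ has $tt'\ge\frac12$, and hence $t,t'>0$. The optimal value is $\gamma^*=\sqrt2$. It is approached by pairs with $xw>1$, so the standing assumptions (5)–(7) of [1] hold. With $S=\Omega$ and $Q=C^*$ we have $v(\overline{OC}_{\gamma^*})=0$.

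Now take any compact convex sets $S\supseteq\Omega$ and $Q\supseteq C^*$. The map $y\mapsto z=v=(y,1)/\sqrt2$ sends the unit ball of $\mathbb R^{n-1}$ into the feasible set of $(\overline{OC}_{\gamma^*})$. By (3), the bound of level $k$ for this problem is at least $\Delta(n-1,k)/2$. That bound can therefore establish (1) only if

$$\Delta(n-1,k)\le2\varepsilon'/\varepsilon .$$

The conclusion is the same in the canonical DC case $e=0$. There $\gamma^*=\frac12$, and one uses $z=(y/\sqrt2,\frac12)$ and $v=(y/\sqrt2,1)$.

## 4 Conditions and Error Bounds

In Sections 4.1–4.3 we fix a functional $\Lambda$ feasible at level $k$, together with $X$, $\mathbf 1$ and $W$. Note that $\|\mathbf 1\|=1$. By Remark 2.2 we assume that $K$ has nonempty interior. A constant objective gives no error, so we normalize $f$ by

$$f(K)=[-1,1]. \tag{7}$$

If the distribution $\langle\mathbf 1,W(\cdot)\mathbf 1\rangle$ were positive, we would have $\Lambda f\le1$. Lemma 2.3 shows that much less is needed for an approximate conclusion. Polynomials that are bounded on $[-1,1]$ can grow exponentially fast outside it, so it suffices to answer the following question.

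**Question 4.1** How large can $\Lambda(p(f)^2)$ be for a suitable polynomial $p$ of high degree that is bounded on $[-1,1]$?

### 4.1 The First Way

The simplest answer comes from smoothing $W$ without leaving $K$. It applies to objectives of any degree.

**Theorem 4.1** *Let $K\subset\mathbb R^N$ be nonempty, compact and convex, let $f\in\mathcal P_r$ with $r\ge1$, and let $0<\delta\le1$. If*

$$k\ge r\Big\lceil\frac1{\sqrt\delta}\Big(1+\frac N4\log\frac{8r^2}{\delta}\Big)\Big\rceil,$$

*then $u_k(f,K)-\max_Kf\le\delta\,\omega(f,K)$.*

**Proof:** Let $m$ be the ceiling in the statement, and let $\theta=\delta/(8r^2)$. Define

$$(A_\theta F)(x)=\frac1{|K|}\int_KF((1-\theta)x+\theta y)\,dy .$$

By convexity, the distribution $F\mapsto\langle\mathbf 1,W(A_\theta F)\mathbf 1\rangle$ is supported in $K$. Since $|\langle\mathbf 1,\mathrm e^{i\zeta X}\mathbf 1\rangle|\le1$ for real $\zeta$, its Fourier transform is dominated in modulus by that of the uniform density on $\theta K$. By Plancherel's theorem, it is a function with $L^2$ norm at most $|\theta K|^{-1/2}$. Its $L^1$ norm is therefore at most $\theta^{-N/2}$, so

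$$|\Lambda(A_\theta F)|\le\theta^{-N/2}\max_K|F|\qquad\text{for }F\in\mathcal P_{2k+1}. \tag{8}$$

Let $g\in\mathcal P_r$ satisfy $|g|\le1$ on $K$, and suppose that $\Lambda(A_\theta g)=\cosh s$ with $s>0$. The functional $\Lambda\circ A_\theta$ satisfies the assumptions of Lemma 2.3. Taking $p=T_m$ and using (8), we get $\cosh^2(ms)\le\theta^{-N/2}$. Hence $ms\le\log2+\frac N4\log(1/\theta)$, and so $s\le\sqrt\delta$. In every case, then, $\Lambda(A_\theta g)\le1+\delta$.

Markov's inequality on each segment $[x,y]\subseteq K$ gives $|g-A_\theta g|\le2r^2\theta=\delta/4$ on $K$. Let $M$ be the supremum of $\Lambda g$ over all the polynomials $g$ considered above. It is finite because $\mathcal P_r$ has finite dimension. We have shown that $M\le1+\delta+\delta M/4$, which implies $M\le1+2\delta$. By (7), this is the claim. ⊡

**Remark 4.1** Let $N\ge2$ and let $r$ be even. Apply the spherical measure of Proposition 3.1 to $f=T_{r/2}(2\|x\|^2-1)$ on $B$. Since $T_j(1+y)\ge1+j^2y$ for $y\ge0$, relative error $\delta$ requires

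$$N+2k\ge\frac{r(N-1)}{16\mathrm e\sqrt\delta}.$$

Thus, once $r/\sqrt\delta$ exceeds an absolute constant, Theorem 4.1 is optimal up to its logarithmic factor.

Theorem 4.1 says nothing when $k$ is much smaller than $N$, and it loses a logarithm when $k$ is much larger. The next two subsections deal with these regimes for quadratic objectives.

### 4.2 The Second Way

From now on $f(x)=f_0+f_1x+xHx$, with $H$ symmetric. We translate $K$ so that $0\in K$, and put $E=K-K\supseteq K$. For $x,y\in K$, (7) gives

$$|(x-y)H(x-y)|=2\,\big|f(x)+f(y)-2f(\tfrac{x+y}2)\big|\le8 .$$

Polarization gives $|vHv'|\le16$ for $v,v'\in E$. We also have $|f_1x|\le10$ on $K$. Thus

$$|f_0|\le1,\qquad f_1\in20E^*,\qquad HE\subseteq16E^*. \tag{9}$$

For a complex polynomial $F$, let $\|F\|_\pi$ be the infimum of $\sum|c_\alpha|$ over all finite representations $F=\sum c_\alpha F_\alpha$, where each $F_\alpha$ is a possibly empty product of linear forms $\xi x$ with $\xi\in E^*$. This is a submultiplicative norm. For $\xi\in E^*$, both $1+\xi x$ and $1-\xi x$ are cuts, so $\|\xi X\|\le1$. Lemma 2.2 then gives

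$$\|W(F)\|\le\|F\|_\pi . \tag{10}$$

The next lemma shows that powers of a quadratic form have a much smaller norm than submultiplicativity alone would suggest. Its identity (12) is a version of Leray's formula [18] for homogeneous polynomials. We include a direct proof.

**Lemma 4.1** *For every $j\ge0$, we have $\displaystyle\|(xHx)^j\|_\pi\le128^j\binom{N+j-1}{j}$.*

**Proof:** Choose $\xi_1,\dots,\xi_M\in E^*$ with $\max_l|\xi_lx|\ge3/4$ on $\partial E$, and an integer $p$ with $M^{1/(2p)}\le3/2$. Then

$$|z|_E=\tfrac43\Big(\sum_l|\xi_lz|^{2p}\Big)^{1/(2p)}$$

is a complex norm on $\mathbb C^N$, smooth away from $0$. The real and imaginary parts of $z$ lie in $|z|_E\,E$, and $|x|_E\le2$ for $x\in E$.

Put $\varphi(z)=|z|_E^2$ and $s(z)=(\partial\varphi/\partial z_l)_l$. Differentiating $\varphi(\lambda z)=|\lambda|^2\varphi(z)$ gives $zs(z)=\varphi(z)$. The derivative of $\varphi$ in a direction $x$ is $2\operatorname{Re}(s(z)x)$, and it is at most $2|z|_E|x|_E$. Multiplying $x$ by a phase, we obtain $|s(z)x|\le|z|_E|x|_E$. Splitting into real and imaginary parts and using (9), we find that, as linear forms in $x$,

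$$\|s(z)x\|_\pi\le4|z|_E,\qquad\|zHx\|_\pi\le32|z|_E . \tag{11}$$

The matrix $G=(\partial s_l/\partial\bar z_t)_{l,t}$ is homogeneous of degree zero. It is positive semidefinite because $\varphi$ is convex, and it is positive definite at a minimizer of $\varphi(z)/\|z\|^2$. Hence $\mathrm e^{-\varphi}\det G$ can be normalized to the density of a probability measure $\mu$ on $\mathbb C^N$. In polar coordinates,

$$\int\varphi^j\,d\mu=N(N+1)\cdots(N+j-1).$$

The cofactors $G^{lt}$ of $G$ satisfy Piola's identity $\sum_t\partial G^{lt}/\partial\bar z_t=0$. For any function $\Psi(z,s)$ holomorphic in both arguments, the chain rule therefore gives

$$\sum_t\frac{\partial}{\partial\bar z_t}\big[G^{lt}\,\Psi(z,s(z))\big]=\det G\cdot\frac{\partial\Psi}{\partial s_l}(z,s(z)).$$

Take $\Psi=P\,\mathrm e^{-zs}$, with $P(z,s)$ a polynomial, and integrate over $\mathbb C^N$. There is no boundary term at infinity, since $zs(z)=\varphi(z)$. There is none at $0$, since the cofactors are bounded. We obtain $\int z_lP\,d\mu=\int(\partial P/\partial s_l)\,d\mu$. Applying this $j$ times yields

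$$\int(zw)^j\,(s(z)x)^j\,d\mu(z)=j!\,(xw)^j\qquad\text{for all }x,w. \tag{12}$$

Set $w=Hx$. By (11), $j!\,\|(xHx)^j\|_\pi\le128^j\int\varphi^jd\mu$, which is the claim. ⊡

**Proposition 4.1** *For every $k\ge1$, we have $\Lambda f\le21+128\mathrm e\,(1+2N/k)$.*

**Proof:** By (9) and (10), $\Lambda(f_0+f_1x)\le21$. If $k=1$, Lemma 4.1 gives $\Lambda(xHx)\le128N$. If $k\ge2$, choose an even $j$ with $k/2\le j\le k$. We may assume $\Lambda(xHx)\ge0$. Lemma 2.3 with $p(y)=y^{j/2}$, followed by (10) and Lemma 4.1, gives

$$\big(\Lambda(xHx)\big)^j\le\Lambda\big((xHx)^j\big)\le\Big(128\mathrm e\,\frac{N+j}{j}\Big)^j .$$

Taking $j$-th roots completes the proof. ⊡

### 4.3 The Third Way

The logarithm in Theorem 4.1 comes from estimating $W$ on the whole of $K$ at once. We now localize it to regions on which $f$ is nearly affine, so that the loss is only a constant raised to the power $N$. The shape of these regions is provided by the following theorem of Milman.

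**Theorem 4.2** [19, Chapter 7] *There is an absolute constant $\beta\ge1$ with the following property. Every origin-symmetric convex body in $\mathbb R^N$ has an invertible linear image $E$ such that each of $E$ and $E^*$ can be covered by at most $\beta^N$ translates of $B$, and $B$ can be covered by at most $\beta^N$ translates of either of them.*

We choose linear coordinates in which $E=K-K$ has this property. After a rotation, $H=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Put

$$b=\frac k{24},\qquad a=\frac b{\sqrt N},\qquad L=bE^*\cap[-a,a]^N .$$

**Lemma 4.2** *We have $|L|\ge\beta^{-N}(2a)^N$ and $\prod_l\max\{1,|\lambda_l|\}\le(16\beta^2)^N$.*

**Proof:** The cube $[-a,a]^N$ lies in $bB$, so it is covered by $\beta^N$ translates of $bE^*$. By symmetry and the Brunn–Minkowski inequality, each translate meets the cube in a volume of at most $|L|$. This proves the first claim.

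By (9), the set $HB$ is covered by $\beta^N$ translates of $16E^*$, and hence by $\beta^{2N}$ translates of $16B$. Projecting onto the coordinates with $|\lambda_l|\ge1$ and comparing volumes proves the second claim. ⊡

Let $\Phi=1_L*1_L$. This function is nonnegative, is supported in $2L$, and has integral $|L|^2$. By the symmetry of $L$ and the Cauchy–Schwarz inequality,

$$Z:=\int_L\int_L\Phi(\xi'-\xi)\,d\xi\,d\xi'=\int\Phi^2\ge2^{-N}|L|^3. \tag{13}$$

Define a scalar distribution $U$ by

$$U(F)=\frac1Z\int_L\int_L\Phi(\xi'-\xi)\,\big\langle\mathbf 1,\ \mathrm e^{-i\xi'X}\,W\big(\mathrm e^{i(\xi'-\xi)x}F\big)\,\mathrm e^{i\xi X}\mathbf 1\big\rangle\,d\xi\,d\xi'. \tag{14}$$

Like $W$, it is supported in $K$. If the $X_l$ commuted, the three exponentials would cancel. They nearly cancel in any case.

**Lemma 4.3** *If $F\in\mathcal P_k$, then $|U(F)-\Lambda F|\le\mathrm e^{-k/2}\|F\|_\pi$.*

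**Proof:** Fix $\xi,\xi'\in L$, expand the three exponentials in the inner product of (14), and collect the terms of total order $j$. The term of order $0$ is $\Lambda F$.

For $1\le j\le k$, only words of length at most $2k$ in the $X_l$ occur. By (4), they can be evaluated as if the variables commuted. Since $\mathrm e^{-i\xi'x}\mathrm e^{i(\xi'-\xi)x}\mathrm e^{i\xi x}=1$, the terms of order $j$ sum to zero.

For $j>k$, we use (10) and $\xi,\xi'\in bE^*$. The sum of the terms of order $j$ has modulus at most $\|F\|_\pi(4b)^j/j!$, and

$$\sum_{j>k}\frac{(4b)^j}{j!}\le\mathrm e^{-k}\exp(4\mathrm eb)\le\mathrm e^{-k/2}.$$

Since (14) is an average over $(\xi,\xi')$, the claim follows. ⊡

The advantage of $U$ is the following estimate.

**Lemma 4.4** *There is an absolute constant $\kappa\ge1$ such that, for all real $t$,*

$$|U(\mathrm e^{itf})|\le\kappa^N\Big(1+\frac{N|t|}{k^2}\Big)^N. \tag{15}$$

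**Proof:** For $z\in\mathbb R^N$, put

$$\psi(x)=\int\Phi(\eta)\mathrm e^{i\eta x}d\eta,\qquad\psi_z(x)=\psi(x-z),\qquad V_z=\int_L\mathrm e^{-i\xi z}\,\mathrm e^{i\xi X}\mathbf 1\,d\xi .$$

The function $\psi$ is the square of the real function $\int_L\mathrm e^{i\xi x}d\xi$. Plancherel's theorem gives

$$\|\psi\|_1=\int\|V_z\|^2dz=(2\pi)^N|L|.$$

For smooth $F$ we have $W(\psi_zF)=\int\Phi(\eta)\mathrm e^{-i\eta z}W(\mathrm e^{i\eta x}F)\,d\eta$. Hence $z\mapsto W(\psi_zF)V_z$ is the Fourier transform of the bounded, compactly supported function

$$\xi'\mapsto\int_L\Phi(\xi'-\xi)\,W\big(\mathrm e^{i(\xi'-\xi)x}F\big)\,\mathrm e^{i\xi X}\mathbf 1\,d\xi .$$

Another application of Plancherel's theorem, together with (13), yields

$$|U(F)|=\frac{1}{(2\pi)^NZ}\Big|\int\langle V_z,W(\psi_zF)V_z\rangle\,dz\Big|\le\frac{2^N}{|L|^2}\sup_z\|W(\psi_zF)\| . \tag{16}$$

Fix a smooth, compactly supported function $\chi$ on $\mathbb R$ that equals $1$ on $[-2,2]$. Let

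$$R_0(y)=\int\chi(\eta)\mathrm e^{i\eta y}d\eta,\qquad R(x)=\prod_{l=1}^N\frac a{2\pi}R_0(ax_l).$$

Since $2L\subseteq[-2a,2a]^N$, we have $\psi=\psi*R$. Thus $\psi_z$ is a superposition of translates of $R$ with total weight $\|\psi\|_1$.

Because $f$ is quadratic, each function $R(x-y)\mathrm e^{itf(x)}$ is obtained from $R(x)\mathrm e^{it\,xHx}$ by a translation, a modulation and a constant phase. These operations preserve $\|\cdot\|_A$. Lemma 2.2 therefore gives

$$\|W(\psi_z\mathrm e^{itf})\|\le(2\pi)^N|L|\;\|R\,\mathrm e^{it\,xHx}\|_A . \tag{17}$$

In one variable, $\|g\|_A$ is at most an absolute multiple of $\|g\|_2+\|g'\|_2$. Hence $\|R_0(y)\mathrm e^{i\lambda y^2}\|_A\le c_0(1+|\lambda|)$ for all real $\lambda$, with $c_0$ absolute. The norm $\|\cdot\|_A$ is invariant under dilations and multiplicative on tensor products. So (16) and (17) give

$$|U(\mathrm e^{itf})|\le\frac{(2a)^N}{|L|}\,c_0^N\prod_{l=1}^N\Big(1+\frac{|t\lambda_l|}{a^2}\Big).$$

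Since $a^2=k^2/(576N)$, the $l$-th factor is at most $576\max\{1,|\lambda_l|\}(1+N|t|/k^2)$. Lemma 4.2 now gives (15). ⊡

What remains is a problem in one variable. For $m\ge2$, let

$$p_m(y)=\frac{T_m(y)-1}{m^2(y-1)}.$$

This polynomial has degree $m-1$ and leading coefficient $2^{m-1}/m^2$, and all its roots lie in $[-1,1]$. For $s\ge0$,

$$p_m(\cosh s)^2=\Big(\frac1m\sum_{j=0}^{m-1}\mathrm e^{(j-\frac{m-1}2)s}\Big)^4\ge\frac{\mathrm e^{(m-1)s}}{256}, \tag{18}$$

because at least a quarter of the indices satisfy $j\ge\frac34(m-1)$.

**Lemma 4.5** *If $2\le m\le k/4$, then $|U(p_m(f)^2)|\le3(k/m)^4(4\kappa)^N$.*

**Proof:** By (7), $\nu(g)=U(g\circ f)$ defines a distribution on $\mathbb R$ supported in $[-1,1]$. Put $\Theta(t)=\nu(\mathrm e^{ity})$ and $\tau=k^2/N$.

By the Paley–Wiener–Schwartz theorem, $\Theta(t)\mathrm e^{it}(1-it/\tau)^{-N}$ is holomorphic and of polynomial growth in the upper half-plane. By (15), it is bounded by $(\sqrt2\kappa)^N$ on the real axis. The Phragmén–Lindelöf principle, and the symmetric argument in the lower half-plane, give

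$$|\Theta(t)|\le(\sqrt2\kappa)^N(1+|t|/\tau)^N\mathrm e^{|\operatorname{Im}t|}\qquad\text{for all }t\in\mathbb C. \tag{19}$$

Let $h=2N/\tau=2N^2/k^2$, and let $\Gamma$ be the curve of points at distance $h$ from $[-1,1]$. For $\zeta\in\Gamma$ there is a complex number $\alpha$ with $|\alpha|=1$ such that $\operatorname{Re}\alpha(\zeta-y)\ge h$ for all $y\in[-1,1]$. In particular, $\operatorname{Re}\alpha\zeta\ge h+|\operatorname{Re}\alpha|$. For $y$ near $[-1,1]$ we have $(\zeta-y)^{-1}=\alpha\int_0^\infty\mathrm e^{-r\alpha(\zeta-y)}dr$. Hence, by (19),

$$\Big|\nu\Big(\frac1{\zeta-y}\Big)\Big|\le(\sqrt2\kappa)^N\int_0^\infty\mathrm e^{rN/\tau-rh}\,dr=\frac2h(\sqrt2\kappa)^N. \tag{20}$$

On $[-1,1]$, every derivative of $T_m$ is bounded in modulus by its value at $1$. Taylor's formula then gives, for $\zeta\in\Gamma$,

$$|T_m(\zeta)|\le T_m(1+h)\le\mathrm e^{m\sqrt{2h}}\le\mathrm e^{N/2}.$$

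Thus $|p_m(\zeta)|^2\le4\mathrm e^Nm^{-4}|\zeta-1|^{-2}$ on $\Gamma$. The two semicircles and the two segments of $\Gamma$ together give $\int_\Gamma|\zeta-1|^{-2}|d\zeta|\le3\pi/h$. Applying $\nu$ to Cauchy's formula for $p_m^2$ and using (20), we obtain

$$|\nu(p_m^2)|\le\frac{12(\sqrt2\,\mathrm e\kappa)^N}{m^4h^2}\le3\Big(\frac km\Big)^4(4\kappa)^N .$$

This is the claim. ⊡

**Proposition 4.2** *There is an absolute constant $c$ such that $\Lambda f\le1+cN^2/k^2$ whenever $k\ge104N$.*

**Proof:** Let $m=\lfloor k/52\rfloor$. Then $m\ge2$, $k/m\le104$ and $m-1\ge k/208$.

By (9), $\|f_0+f_1x\|_\pi\le21$. By Lemma 4.1, $\|(xHx)^j\|_\pi\le2^N256^j$. The binomial theorem then gives $\|f^j\|_\pi\le2^N277^j$. Using the leading coefficient and the roots of $p_m$, we get

$$\|p_m(f)^2\|_\pi\le2^N(2\cdot278)^{2m-2}\le2^N\mathrm e^{13m}\le\mathrm e^{k/2}.$$

The polynomial $p_m(f)^2$ has degree at most $k$. Lemmas 4.3 and 4.5 therefore yield

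$$\Lambda(p_m(f)^2)\le1+3\cdot104^4(4\kappa)^N .$$

Suppose that $\Lambda f=\cosh s$ with $s>0$. By Lemma 2.3 and (18), the left-hand side above is at least $\mathrm e^{(m-1)s}/256$. Hence $s\le c'N/k$ for an absolute constant $c'$. In particular $s\le c'/104$, so $\cosh s-1$ is at most an absolute multiple of $s^2$. ⊡

**Proof of Theorem 1.1(a):** Normalize $f$ by (7), so that $\omega(f,K)=2$, and let $\Lambda$ be feasible at level $k$. If $k\ge104N$, then $\rho(N,k)=N^2/k^2$ and Proposition 4.2 applies. If $k<104N$, Proposition 4.1 bounds $\Lambda f-1$ by an absolute multiple of $N/k$, and $N/k\le104\,\rho(N,k)$. Taking the supremum over $\Lambda$ completes the proof. ⊡

### 4.4 The Stopping Condition

Theorem 1.1(a) makes no separability assumption, so the constraint $dz+ev\le\gamma$ needs no special treatment. Let $K_\gamma\subset\mathbb R^{2n}$ be the feasible set of $(\overline{OC}_\gamma)$.

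**Corollary 4.1** *Let $S^1$ and $Q^1$ be compact convex initial approximations, and put $\omega=\omega(vz,S^1\times Q^1)$. Fix an integer $k\ge1$ with*

$$k\ge n\sqrt{8c_2\,\omega\,\varepsilon/\varepsilon'} .$$

*Let $S\subseteq S^1$ and $Q\subseteq Q^1$ be closed and convex, and let $\gamma$ be such that $K_\gamma\neq\emptyset$. Then $l=\varepsilon\,u_k(vz-1,K_\gamma)$ satisfies*

$$\varepsilon\,v(\overline{OC}_\gamma)\le l\le\varepsilon\,v(\overline{OC}_\gamma)+\varepsilon'/2 .$$

*In particular, (1) holds as soon as $\varepsilon\,v(\overline{OC}_\gamma)\le\varepsilon'/2$.*

**Proof:** We have $\omega(vz,K_\gamma)\le\omega$ and $\rho(2n,k)\le4n^2/k^2$. The claim follows from Theorem 1.1(a). ⊡

One level, chosen before the run starts, thus serves for every iteration and every rule for generating cuts. For bounded $\omega$ and small $\varepsilon'/\varepsilon$, Example 3.1 shows that its order $n\sqrt{\varepsilon/\varepsilon'}$ cannot be improved when $n\ge3$. This holds both for (CRP) and for the canonical DC problem. In terms of the worst-case level, it confirms the expectation in [1] that the coupled oracle is about as hard as the separable one.

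We finally obtain a quantitative form of the containment certificates of [5] when the inner set is symmetric.

**Corollary 4.2** *Let $S,Q\subset\mathbb R^n$ be nonempty polytopes with $S=-S$. If $\lambda S\subseteq Q^*$ for some $\lambda>1+2c_2\,\rho(2n,k)$, then $1-vz\in\mathcal M_k(S\times Q)$. That is, level $k$ certifies $S\subseteq Q^*$.*

**Proof:** Let $M=\max_{S\times Q}vz\le1/\lambda$. By symmetry, $\omega(vz,S\times Q)=2M$. Theorem 1.1(a) gives $u_k(vz,S\times Q)\le M(1+2c_2\rho(2n,k))<1$, and Remark 2.1 applies. ⊡

## References

[1] G. Bigi, A. Frangioni, Q. Zhang, "Outer approximation algorithms for canonical reverse-polar problems", Technical Report TR-07-07, Dipartimento di Informatica, Università di Pisa, 2007.

[2] G. Bigi, A. Frangioni, Q. Zhang, "Outer approximation algorithms for canonical DC problems", *J. Global Optim.* **46** (2010), 163–189.

[3] J.B. Lasserre, "Global optimization with polynomials and the problem of moments", *SIAM J. Optim.* **11** (2001), 796–817.

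[4] M. Putinar, "Positive polynomials on compact semi-algebraic sets", *Indiana Univ. Math. J.* **42** (1993), 969–984.

[5] K. Kellner, T. Theobald, "Sum of squares certificates for containment of H-polytopes in V-polytopes", *SIAM J. Discrete Math.* **30** (2016), 763–776.

[6] J. Nie, M. Schweighofer, "On the complexity of Putinar's Positivstellensatz", *J. Complexity* **23** (2007), 135–150.

[7] L. Baldi, B. Mourrain, "On the effective Putinar's Positivstellensatz and moment approximation", *Math. Program.* **200** (2023), 71–103.

[8] O. Heijmans-Kuryatnikova, J.C. Vera, L.F. Zuluaga, "Degree bounds for Positivstellensätze of general semialgebraic sets", arXiv:2605.15821, 2026.

[9] K. Fang, H. Fawzi, "The sum-of-squares hierarchy on the sphere and applications in quantum information theory", *Math. Program.* **190** (2021), 331–360.

[10] S. Gribling, E. de Klerk, J.C. Vera, "Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies", arXiv:2605.31496, 2026.

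[11] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas, J. Vera, "Optimal degree bounds for sum-of-squares representations", arXiv:2610.24638, 2026.

[12] J.A. Zeiss, G. Koßmann, R. Schwonnek, M. Plávala, "Finite de Finetti for convex bodies and polynomial optimization", arXiv:2601.15184, 2026.

[13] M. López Quijorna, "Detecting optimality and extracting solutions in polynomial optimization with the truncated GNS construction", *J. Global Optim.* **81** (2021), 559–598.

[14] R.F.V. Anderson, "The Weyl functional calculus", *J. Funct. Anal.* **4** (1969), 240–267.

[15] R. Schwonnek, R.F. Werner, "The Wigner distribution of n arbitrary observables", *J. Math. Phys.* **61** (2020), 082103.

[16] A. Barvinok, "Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits", *Found. Comput. Math.* **2** (2002), 393–412.

[17] M. Laurent, L. Slot, "Near-optimal analysis of Lasserre's univariate measure-based bounds for multivariate polynomial optimization", *Math. Program.* **188** (2021), 443–460.

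[18] J. Leray, "Le calcul différentiel et intégral sur une variété analytique complexe (Problème de Cauchy, III)", *Bull. Soc. Math. France* **87** (1959), 81–180.

[19] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[20] E. de Klerk, M. Laurent, "Convergence analysis of a Lasserre hierarchy of upper bounds for polynomial minimization on the sphere", *Math. Program.* **193** (2022), 665–685.

[21] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[22] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
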